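# Sharp sample sizes for the empirical approximation of average cost Markov decision processes with Lipschitz densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an average cost Markov decision process with a compact state space, compact finite-dimensional action sets and bounded Lipschitz data. Its transition kernel has a Lipschitz density with respect to a probability measure $\mu$ that gives mass at least $\kappa r^s$ to balls of radius $r\le1$. Dufour and Prieto-Rumeau approximate such a model by replacing $\mu$ with the empirical distribution of $n$ independent points. If $H$ bounds the span of the relative value function, their Wasserstein estimate on $[0,1]^s$ needs at least of order $(H/\varepsilon)^s$ points to guarantee accuracy $\varepsilon$. We prove that of order $H^{s/(s+1)}\varepsilon^{-2}\log(H/\varepsilon)$ points suffice. This holds for the optimal value, for a suitably discounted policy and, under an ergodicity condition with constant $H$, for every canonical policy. For large $H$ and small $\varepsilon$, examples with two actions show that the exponent $n\varepsilon^2H^{-s/(s+1)}$ in our concentration inequalities is optimal up to a constant factor. They also show that any deterministic choice of states needs of order $(H/\varepsilon)^s$ points, and that any randomized choice needs of order $(H/\varepsilon^2)^{s/(s+1)}$ when $\varepsilon\ge H^{-s/2}$. The last bound is attained up to a logarithm.

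**Keywords:** Markov decision processes; long-run average cost; empirical distributions; bias span; weak-type inequality; lower bounds

**AMS Subject Classification:** 90C40; 65C05; 60E15

## 1. Introduction

This paper asks how many states a finite approximation of an average cost Markov decision process (MDP) must have. We consider kernels $Q(dy|x,a)=q(y|x,a)\mu(dy)$ with $q$ Lipschitz. Dufour and Prieto-Rumeau [5] substitute an empirical distribution $\mu_n$ for $\mu$ and renormalize. Apart from the discretization of the actions, they bound the error in the optimal value and the loss of a canonical policy by multiples of the Wasserstein distance $W_1(\mu,\mu_n)$. They deduce that these errors exceed $\varepsilon$ with probability at most $\mathcal S e^{-\mathcal Tn}$.

Their multiples grow at least linearly with a bound $H$ on the span of the relative value function, which plays the role of a horizon. For Lebesgue measure on $[0,1]^s$, the distance $W_1(\mu,\mu_n)$ is at least of order $n^{-1/s}$. The estimate therefore calls for at least of order $(H/\varepsilon)^s$ states.

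Faster rates in $n$ are known. Rust [10] obtained the rate $n^{-1/2}$ for the same normalized kernel in discounted problems with finitely many actions. For normalized costs, his sample size is quadratic in the horizon. General quantization and robustness bounds are given in [11,13], and lower bounds for deterministic methods in [4]. For finite MDPs with a simulator, Zurek and Chen [14,15] showed that $H\varepsilon^{-2}$ transitions per state-action pair is the minimax order, apart from a logarithmic confidence factor. One might thus expect linear growth in $H$ to be the limit for the method of [5] as well.

We show that the correct growth is $H^\theta$, where
$$\theta=\frac{s}{s+1}.$$
The reason for this exponent is that transitions of probability $1/H$ can matter, while a Lipschitz density needs a set of volume of order $H^{-\theta}$ to carry mass $1/H$. Under the assumptions described in the abstract, our contributions are as follows.

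- For the method of [5], we prove concentration inequalities with $\mathcal T$ of order $\varepsilon^2H^{-\theta}$ and $\mathcal S$ polynomial in $H/\varepsilon$ (Theorems 4.2 and 5.3). Ergodicity is needed only for canonical policies. For the value, with at most $K$ actions per state, $\mathcal S$ can be taken of order $K$.
- We show that this order of $\mathcal T$ is optimal, for the value and for canonical policies (Theorem 6.2).
- We bound what any other choice of states can achieve, even if it is adaptive and is followed by an arbitrary computation (Theorem 6.3).

On $[0,1]^s$, for large $H$, small $\varepsilon$ and a small fixed failure probability, the numbers of states have the following orders.

| Choice of states | Necessary | Sufficient |
|---|---|---|
| Deterministic | $(H/\varepsilon)^s$ | $(H/\varepsilon)^s$, as in [5] |
| The i.i.d. method of [5] | $H^\theta\varepsilon^{-2}$ | $H^\theta\varepsilon^{-2}\log(H/\varepsilon)$ |
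| Randomized, with $\varepsilon\ge H^{-s/2}$ | $(H\varepsilon^{-2})^\theta$ | $(H\varepsilon^{-2}\log(H/\varepsilon))^\theta$ |

Our examples satisfy all the hypotheses of [5]. Our upper bounds do not cover the unbounded costs and non-compact state spaces allowed there. The constants depend on the dimensions and the Lipschitz constants, and we count states rather than arithmetic operations.

The main new tool is a weak-type inequality for Markov kernels with bounded density (Proposition 2.2), proved by a discrete form of Tanaka's formula. For policies we must also handle the dependence of the empirical value function on the sample. We freeze a bounded number of its coordinates, in the manner of a Lyapunov–Schmidt reduction; compare the absorbing MDPs of [1], where one coordinate is frozen. What remains is stable in the sense of [2,6], and we treat it by exchangeable pairs, following [3]. The discount factor $1-\varepsilon/H$ comes from [12,14]. Theorem 6.3 uses Bakhvalov's method of disjoint bumps; see [9].

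Sections 2 and 3 introduce the original and the empirical models. Sections 4 and 5 treat the value and the policies, and Section 6 contains the lower bounds.

**Notation.** All metrics are written $\rho$. Cubes carry the maximum norm, and products of metric spaces carry the sum metric. On $X^n$ we use instead $\rho_n(\mathbf y,\mathbf y')=n^{-1}\sum_k\rho(y_k,y_k')$. We write $\lambda(v)=\int v\,d\lambda$, $\|v\|=\sup|v|$ and $\operatorname{sp}(v)=\sup v-\inf v$.

The letter $C$ denotes constants, at least 1, that may change from line to line. They depend only on the parameters $L,\kappa,s,m$ below, and on $C_0$ in statements that contain it. They never depend on $H$, $n$ or $\varepsilon$.

## 2. The control model and a weak-type inequality

Let $\mathcal M=(X,A,\{A(x)\},Q,c)$ be a control model, and let $z=(x,a)$ denote a point of $\mathbb K=\{(x,a):a\in A(x)\}$. The long-run expected average cost of a policy $\pi$, defined as an upper limit, is $J(x,\pi)$. The set of deterministic stationary policies is $\mathbb F$. For $f\in\mathbb F$ we put $c_f(x)=c(x,f(x))$ and $Q^f(\cdot|x)=Q(\cdot|x,f(x))$.

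Fix $L\ge1$, $\kappa>0$, $s\ge1$, an integer $m\ge1$, and $H\ge2$. Note that $\theta\ge1/2$.

**Assumption A.**

(A1) $X$ is a compact metric space of diameter at most 1, and $A\subseteq[0,1]^m$. The sets $A(x)$ are non-empty and compact, and $x\mapsto A(x)$ is $L$-Lipschitz in the Hausdorff metric.

(A2) The cost $c:\mathbb K\to[0,1]$ is $L$-Lipschitz.

**Assumption B.**

(B1) $Q(dy|z)=q(y|z)\mu(dy)$, where $\mu$ is a probability measure and $q\ge0$ is $L$-Lipschitz in $y$ and in $z$.

(B2) Every closed ball in $X$ of radius $r\le1$ has $\mu$-measure at least $\kappa r^s$.

**Assumption C.** The average cost optimality equation (ACOE)
$$g^*+h(x)=\min_{a\in A(x)}\{c(x,a)+Qh(x,a)\}$$
has a bounded measurable solution with $\operatorname{sp}(h)\le H$.

For weight function $w\equiv1$, Assumption C of [5] implies ours with $H=\max\{2,2\bar h\}$; see the proof of Proposition 2.4 there.

**Remark 2.1.** We use the following facts freely. The constant $g^*\in[0,1]$ is the optimal average cost, and the minima below admit measurable selectors [8]. We have $q\le1+L$. For $r\le1$, the set $\mathbb K$ has an $r$-net with at most $(2/r)^C$ points. If $F$ is $\Lambda$-Lipschitz on $\mathbb K$, then $x\mapsto\min_{a\in A(x)}F(x,a)$ is $(1+L)\Lambda$-Lipschitz. In particular, $h$ is $CH$-Lipschitz.

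The function $h$ can change by as much as $H$ in one step. The next result shows that a stationary chain rarely visits states where a large change is expected. It involves no mixing hypothesis.

**Proposition 2.2.** *Let $P$ be a stochastic kernel on $X$ with $P(\cdot|x)\le R\lambda$ for all $x$, where $\lambda$ is a probability measure and $R\ge1$. Let $\nu$ be an invariant probability measure of $P$, and let $u$ be bounded and measurable. Put*
$$M(x)=\int|u(y)-u(x)|\,P(dy|x),\qquad D=\nu(|Pu-u|).$$
*Then $\nu\{M>t\}\le50RD/t$ for every $t>0$.*

*Proof.* For $b\in\mathbb R$, let $\ell_b$ equal $P(u-b)^+$ on $\{u\le b\}$ and $P(b-u)^+$ on $\{u>b\}$. Then
$$\ell_b=P(u-b)^+-(u-b)^+-\mathbf 1_{\{u>b\}}(Pu-u).$$
Since $\nu$ is invariant and $\nu(Pu-u)=0$, it follows that
$$\nu(\ell_b)\le D/2.\tag{2.1}$$

Let $N=\lceil2R\rceil$, and let $b_j$, $1\le j<N$, be the $j/N$-quantiles of $u$ under $\lambda$. Each component $O$ of $\mathbb R\setminus\{b_1,\dots,b_{N-1}\}$ has $\lambda\{u\in O\}\le1/N$. Hence $P(\{u\in O\}|x)\le1/2$ for all $x$. Let $\ell$ be the sum of the functions $\ell_b$ over the at most $6R$ levels $b_j$ and $b_j\pm t/8$.

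We claim that $\ell(x)\ge t/16$ whenever $M(x)>t$ and $|Pu(x)-u(x)|\le t/2$. For such $x$, both integrals $\int(u(y)-u(x))^\pm P(dy|x)$ are at least $t/4$. If $|u(x)-b_j|\le t/8$ for some $j$, this gives $\ell_{b_j}(x)\ge t/8$.

Otherwise $u(x)$ lies in a component $(b',b'')$, at distance more than $t/8$ from its endpoints. The next value of $u$ falls outside this component with probability at least $1/2$. Therefore
$$\ell_{b'+t/8}(x)+\ell_{b''-t/8}(x)\ge t/16,$$
where a term with an infinite endpoint is omitted. This proves the claim.

By Markov's inequality and (2.1),
$$\nu\{M>t\}\le\frac{2D}{t}+\frac{16}{t}\,3RD\le\frac{50RD}{t}.\qquad\square$$

**Corollary 2.3.** *In the same setting, let $e,Z\ge0$ be bounded measurable functions with $e\le Z(1+M)^{3/4}$. Suppose that either $Pu-u\le2+e$ on $X$, or $u-Pu\le2+e$ on $X$. Then*
$$\nu(e)\le C_R(\eta+\eta^4),\qquad\text{where }\eta=\nu(Z^8)^{1/8}$$
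*and $C_R$ depends only on $R$.*

*Proof.* As $\nu(Pu-u)=0$, either hypothesis gives $D\le4+2\nu(e)$. Integrating the bound of Proposition 2.2 gives $\nu(M^{6/7})\le7(50RD)^{6/7}$. By Hölder's inequality,
$$\nu(e)\le\eta\,\nu\big((1+M)^{6/7}\big)^{7/8}\le C_R\,\eta\,(1+\nu(e))^{3/4}.$$
The cases $\nu(e)\le1$ and $\nu(e)>1$ give the two terms of the conclusion. $\square$

## 3. The empirical control models

Assumptions A, B and C are in force in Sections 3–5, and $0<\varepsilon\le1$.

**Definition 3.1.** We consider two ways of drawing $\mathbf Y=(Y_1,\dots,Y_n)$, each with its own exponent $\tau$.

- *I.i.d. sampling.* The $Y_k$ are independent with law $\mu$, and $\tau=n\varepsilon^2H^{-\theta}$.
- *Stratified sampling.* Here $X=[0,1]^s$, $\mu$ is Lebesgue measure and $n^{1/s}$ is an integer. One uniform point is drawn independently in each of $n$ equal subcubes, and $\tau=n^{1+1/s}\varepsilon^2/H$.

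A statement holds *with high probability* if it holds outside an event of probability at most
$$(H/\varepsilon)^C\,e^{-\tau/C}.\tag{3.1}$$

Since $H/\varepsilon\ge2$, a bounded number of such statements hold simultaneously with high probability.

**Assumption D.** For a given $\mathfrak d\ge0$, the sets $A_{\mathfrak d}(x)\subseteq A(x)$ are non-empty, closed and within Hausdorff distance $\mathfrak d$ of $A(x)$. The map $x\mapsto A_{\mathfrak d}(x)$ is $L$-Lipschitz.

The choice $\mathfrak d=0$ is always available. Following [5], put
$$\mu_n=\frac1n\sum_{k=1}^n\delta_{Y_k},\qquad\beta_n(z)=\mu_n(q(\cdot|z)),\qquad Q_n(dy|z)=\frac{q(y|z)\mu_n(dy)}{\beta_n(z)}.$$
The model $\mathcal M_{n,\mathfrak d}$ has action sets $A_{\mathfrak d}(x)$, kernel $Q_n$ and cost $c$. Its optimal average cost is $J^*_{n,\mathfrak d}(x)$. On the event
$$\Omega_0=\{\|\beta_n-1\|\le1/2\}$$
it is well defined, and $Q_n(\cdot|z)\le2(1+L)\mu_n$.

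We measure the sampling error of a function $\phi\ge0$ by
$$\Delta_n(\phi)=\frac{|\mu_n(\phi)-\mu(\phi)|}{(1+\mu(\phi))^{3/4}}.$$
For a bounded measurable $v$ and $z=(x,a)$, define
$$\phi^\pm_{v,z}(y)=q(y|z)(v(y)-v(x))^\pm,\qquad Z_v(z)=\Delta_n(\phi^+_{v,z})+\Delta_n(\phi^-_{v,z})+\Delta_n(Hq(\cdot|z)).$$
Let $M_v(z)=\int|v(y)-v(x)|Q(dy|z)$, and define $M_{n,v}$ in the same way from $Q_n$. Observe that
$$|\beta_n(z)-1|\le2H^{-1/4}\Delta_n(Hq(\cdot|z)).\tag{3.2}$$

**Lemma 3.2.** *On $\Omega_0$, if $\operatorname{sp}(v)\le C_0H$, then at every point of $\mathbb K$,*
$$|Q_nv-Qv|\le CZ_v(1+M_v)^{3/4},\tag{3.3}$$
$$|Q_nv-Qv|\le C(Z_v+Z_v^4)(1+M_{n,v})^{3/4}.\tag{3.4}$$

*Proof.* For $\phi=\phi^\pm_{v,z}$ we have $\mu(\phi)\le M_v\le C_0H$. By (3.2),
$$\Big|\frac{\mu_n(\phi)}{\beta_n}-\mu(\phi)\Big|\le2|\mu_n(\phi)-\mu(\phi)|+2|\beta_n-1|\mu(\phi)\le CZ_v(1+M_v)^{3/4}.$$
Taking the difference over the two signs gives (3.3). Taking the sum gives the same bound for $|M_{n,v}-M_v|$. Hence either $1+M_v\le2(1+M_{n,v})$ or $1+M_v\le CZ_v^4$. In both cases (3.3) implies (3.4). $\square$

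The next two results concern integrands that may depend on the sample.

**Lemma 3.3.** *Let $Y_1,\dots,Y_n$ be independent, with laws $\lambda_k$ each carried by a set of diameter at most $r$, and let $\bar\lambda=n^{-1}\sum_k\lambda_k$. Suppose that the functions $\phi_{\mathbf y}\ge0$, $\mathbf y\in X^n$, satisfy*
$$|\phi_{\mathbf y}(y)-\phi_{\mathbf y'}(y')|\le\Lambda\big(\rho(y,y')+\rho_n(\mathbf y,\mathbf y')\big).$$
*For $0<\gamma\le1$ and $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*
$$|\mu_n(\phi_{\mathbf Y})-\bar\lambda(\phi_{\mathbf Y})|\le\gamma\bar\lambda(\phi_{\mathbf Y})+\frac{12\Lambda r\tau}{\gamma n}.$$

*Proof.* Put $b=\Lambda r$, $S=n\mu_n(\phi_{\mathbf Y})$ and $S'=n\bar\lambda(\phi_{\mathbf Y})$. Let $W$ be either $S-(1+\gamma)S'$ or $S'-(1+\gamma)S$.

Let $\mathbf Y^k$ and $W^k$ result from replacing $Y_k$ by an independent copy $Y_k'$. This changes $\phi_{\mathbf Y}$ by at most $b/n$ uniformly. So it changes $S$ by at most $2b$, $S'$ by at most $b$, and $W$ by at most $5b$. For $0\le t\le t_0:=\gamma/(10b)$ we have $e^{5bt}\le1+\gamma$. Exchanging $Y_k$ and $Y_k'$ gives
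$$\mathbb E[\phi_{\mathbf Y}(Y_k)e^{tW}]=\mathbb E[\phi_{\mathbf Y^k}(Y_k')e^{tW^k}]\le(1+\gamma)\,\mathbb E[(\phi_{\mathbf Y}(Y_k')+b/n)e^{tW}],$$
$$\mathbb E[\phi_{\mathbf Y}(Y_k')e^{tW}]=\mathbb E[\phi_{\mathbf Y^k}(Y_k)e^{tW^k}]\le(1+\gamma)\,\mathbb E[(\phi_{\mathbf Y}(Y_k)+b/n)e^{tW}].$$

Sum over $k$, using the first line for the first choice of $W$ and the second line for the other. This yields $\mathbb E[We^{tW}]\le2b\,\mathbb E[e^{tW}]$, and hence $\mathbb E[e^{t_0W}]\le e^{2bt_0}$. Thus $W\le2b+\tau/t_0\le12b\tau/\gamma$ with probability at least $1-e^{-\tau}$. To conclude, use the first choice of $W$ when $S\ge S'$ and the second when $S<S'$. $\square$

**Proposition 3.4.** *Let $\Theta$ be a metric space that has an $r$-net of at most $(2/r)^{C_0}$ points for each $r\le1$. Suppose that $(y,\mathbf y,\vartheta)\mapsto\phi_{\mathbf y,\vartheta}(y)$ is $C_0H$-Lipschitz on $X\times X^n\times\Theta$, with values in $[0,C_0H]$. Under either sampling scheme, with high probability,*
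$$\sup_{\vartheta\in\Theta}\Delta_n(\phi_{\mathbf Y,\vartheta})\le\varepsilon/4.$$

*Proof.* It suffices to obtain the bound $C\varepsilon$ and then rescale $\varepsilon$. By a union bound over an $(\varepsilon/H)$-net, it suffices to treat one $\vartheta$. Write $\phi=\phi_{\mathbf Y,\vartheta}$. We may assume $\tau\ge1$, since otherwise (3.1) exceeds 1 for $C\ge2$.

We show that, with high probability, every $t\in\{1,2,4,\dots\}\cap[1,H]$ satisfies
$$|\mu_n(\phi)-\mu(\phi)|\le C\varepsilon t^{-1/4}(\mu(\phi)+t).\tag{3.5}$$
The largest such $t$ not exceeding $1+\mu(\phi)$ is at least $(1+\mu(\phi))/C$, so (3.5) gives $\Delta_n(\phi)\le C\varepsilon$. There are at most $H$ values of $t$, and we fix one.

For stratified sampling, apply Lemma 3.3 with $\bar\lambda=\mu$, $r=n^{-1/s}$ and $\gamma=\varepsilon t^{-1/2}$. Since $Hr\tau/(\gamma n)=\gamma t$, we obtain (3.5).

For i.i.d. sampling, take $r=(t/H)^{1/(s+1)}$ and $\gamma=\varepsilon t^{-\theta/2}\le\varepsilon t^{-1/4}$. Then $n\gamma^2r^s=\tau$, and again $Hr\tau/(\gamma n)=\gamma t$. Partition $X$ into the Voronoi cells of a maximal set of points at mutual distances greater than $2r$. Each cell has diameter at most $4r$ and measure at least $\kappa r^s$, so there are at most $H/\kappa$ cells.

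By Chernoff's bound, outside an event of probability at most $(2H/\kappa)e^{-\kappa\tau/3}$, every cell $B$ satisfies $|\mu_n(B)-\mu(B)|\le\gamma\mu(B)$. Condition on the cells containing $Y_1,\dots,Y_n$, and suppose that these inequalities hold. The $Y_k$ are still independent, with laws of the form $\mu(\cdot|B)$, and
$$(1-\gamma)\mu\le\bar\lambda\le(1+\gamma)\mu.$$
Lemma 3.3, applied conditionally, now gives (3.5). $\square$

## 4. Accuracy of the optimal average cost

Let $V_\alpha$ be the optimal $\alpha$-discounted cost of $\mathcal M_{n,\mathfrak d}$, and put
$$\zeta=\Big(\frac1n\sum_{k=1}^n\max_{a\in A_{\mathfrak d}(Y_k)}Z_h(Y_k,a)^{32}\Big)^{1/32}.$$
In the following deterministic estimate, the sampling error $\zeta$ is not multiplied by $H$.

**Proposition 4.1.** *Suppose that Assumptions A–D hold. On $\Omega_0\cap\{\zeta\le1\}$, for $1-1/H\le\alpha<1$,*
$$\|(1-\alpha)V_\alpha-g^*\|\le C\big(\zeta+H\mathfrak d+(1-\alpha)H\big).\tag{4.1}$$
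*On the same event, $\|J^*_{n,\mathfrak d}-g^*\|\le C(\zeta+H\mathfrak d)$.*

*Proof.* Fix $x_0\in X$ and a deterministic stationary policy $f$ of $\mathcal M_{n,\mathfrak d}$, with discounted cost $V^f_\alpha$. Put $\lambda_0=Q_n^f(\cdot|x_0)$ and
$$P=\alpha Q_n^f+(1-\alpha)\lambda_0,\qquad\nu=(1-\alpha)\sum_{t\ge0}\alpha^t\lambda_0(Q_n^f)^t.$$
Then $\nu$ is invariant for $P$, and both $P(\cdot|x)$ and $\nu$ are bounded by $2(1+L)\mu_n$. Moreover,
$$|(1-\alpha)V_\alpha^f(x_0)-\nu(c_f)|\le1-\alpha,\qquad\|Ph-Q_n^fh\|\le(1-\alpha)H\le1.\tag{4.2}$$

Let $e=|Q_n^fh-Q^fh|$. The ACOE gives $h-Q^fh\le1$, so $h-Ph\le2+e$. The function $M$ of Proposition 2.2, with $u=h$, satisfies $M(x)\ge\frac12M_{n,h}(x,f(x))$. By (3.4), Corollary 2.3 applies with $Z=C(Z_h+Z_h^4)$, evaluated at $(x,f(x))$. Here $\nu(Z^8)^{1/8}\le C\zeta$, and therefore $\nu(e)\le C\zeta$.

Define the gap $G(x,a)=c(x,a)+Qh(x,a)-h(x)-g^*\ge0$, and put $G_f(x)=G(x,f(x))$. By invariance,
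$$|\nu(c_f)-g^*-\nu(G_f)|=|\nu(Ph-Q^fh)|\le(1-\alpha)H+C\zeta.\tag{4.3}$$
The function $G(x,\cdot)$ is $CH$-Lipschitz and vanishes somewhere in $A(x)$. A selector that minimizes it over $A_{\mathfrak d}(x)$ thus has $G_f\le CH\mathfrak d$. Since $V_\alpha=\inf_fV_\alpha^f$, (4.2) and (4.3) give (4.1).

The discounted optimality equation can be written
$$\min_{a\in A_{\mathfrak d}(x)}\{c(x,a)+Q_n(\alpha V_\alpha)(x,a)\}-\alpha V_\alpha(x)=(1-\alpha)V_\alpha(x).$$
Summing along trajectories shows that $J^*_{n,\mathfrak d}$ lies between the infimum and the supremum of $(1-\alpha)V_\alpha$. Now let $\alpha\uparrow1$. $\square$

**Theorem 4.2.** *Suppose that Assumptions A–D hold, with $0<\varepsilon\le1$ and $\mathfrak d\le\varepsilon/H$. Under either sampling scheme, with high probability, $\mathcal M_{n,\mathfrak d}$ is well defined and*
$$\|J^*_{n,\mathfrak d}-g^*\|\le C\varepsilon.$$
*If the sampling is i.i.d. and each $A_{\mathfrak d}(x)$ has at most $K$ points, the same conclusion holds outside an event of probability at most*
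$$CK\exp\{-n\varepsilon^2H^{-\theta}/C\}.$$

*Proof.* Apply Proposition 3.4 with $\Theta=\mathbb K$ to the families $\phi^\pm_{h,z}$ and $Hq(\cdot|z)$. In view of (3.2), the event $\Omega_0\cap\{\zeta\le\varepsilon\}$ has high probability. Proposition 4.1 gives the first statement.

For the second, we bound the probability of the same event directly. By Hoeffding's inequality on a $1/(4L)$-net of $\mathbb K$, the event $\Omega_0$ fails with probability at most $Ce^{-n/C}\le Ce^{-\tau/C}$.

Let $\phi$ belong to one of the three families. It is $\Lambda$-Lipschitz with values in $[0,\Lambda]$, where $\Lambda=CH$. Hence $\phi\ge\|\phi\|/2$ on a ball of radius $\|\phi\|/(2\Lambda)$, and (B2) gives
$$\|\phi\|\le CH^\theta\mu(\phi)^{1-\theta}.$$
As $\theta\ge1/2$, both the supremum and the second moment of $\phi/(1+\mu(\phi))^{3/4}$ are at most $CH^\theta$. Bernstein's inequality then gives, for $p\ge1$,
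$$\big(\mathbb E\,\Delta_n(\phi)^p\big)^{1/p}\le C\big(\sqrt{pH^\theta/n}+pH^\theta/n\big).$$
This also holds conditionally on $Y_k$ when $z=(Y_k,a)$, because the $k$th summand contributes at most $CH^\theta/n$.

Take $p=\tau/C_1$, with $C_1$ a large constant. We may assume $p\ge32$, since otherwise the claim is trivial. Use Jensen's inequality and bound each maximum over actions by a sum. This gives
$$\mathbb E\,\zeta^p\le K\big(C\varepsilon/\sqrt{C_1}\big)^p\le K\varepsilon^pe^{-p}.$$
Thus $\mathbb P\{\zeta>\varepsilon\}\le Ke^{-p}$. $\square$

## 5. Accuracy of the policies

For canonical policies we need the ergodicity condition of [5], with $w\equiv1$ and $d=1-1/H$.

**Assumption E.** For all $z,z'\in\mathbb K$, we have $\mu\big(\min\{q(\cdot|z),q(\cdot|z')\}\big)\ge1/H$.

Under this condition the Bellman operator contracts the span seminorm by the factor $1-1/H$ [7, Chapter 3]. The ACOE therefore has a solution, and every bounded solution has span at most $H$. In particular, Assumption E implies Assumption C.

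Fix $\alpha\in[1/2,1]$ and consider bounded solutions $(g,v)$ of
$$g+v(x)=\min_{a\in A_{\mathfrak d}(x)}\{c(x,a)+\alpha Q_nv(x,a)\},\qquad x\in X.\tag{5.1}$$
For $\alpha=1$ this is the ACOE of $\mathcal M_{n,\mathfrak d}$, and a policy attaining the minimum at every $x$ is called *canonical*. For $\alpha<1$, the pair $(0,V_\alpha)$ is a solution.

The effect of moving one sample point can accumulate over the horizon, so Proposition 3.4 does not apply to $v$ directly. The next lemma confines this accumulation to a bounded number of parameters.

**Lemma 5.1.** *Given $C_0$, there are a cube $\Xi$, of dimension and side at most $C$, and functions $v_{\mathbf y,\xi}$, for $\mathbf y\in X^n$ and $\xi\in\Xi$, with the following properties.*

(i) *The map $(x,\mathbf y,\xi)\mapsto v_{\mathbf y,\xi}(x)$ is bounded by $CH$ and is $CH$-Lipschitz.*

(ii) *On $\Omega_0$, if $(g,v)$ solves (5.1) and $\operatorname{sp}(v)\le C_0H$, then $v$ equals some $v_{\mathbf Y,\xi}$ up to an additive constant.*

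*Proof.* For continuous $v$, define
$$\widehat Q_{\mathbf y}v(z)=\frac{n^{-1}\sum_kq(y_k|z)v(y_k)}{\max\{1/2,\ n^{-1}\sum_kq(y_k|z)\}}.$$
This expression is linear in $v$, bounded by $\|v\|$, and $4L\|v\|$-Lipschitz in $z$. On $\Omega_0$ we have $\widehat Q_{\mathbf Y}=Q_n$.

Put $r_0=1/(8L)$, and take an $(r_0/2)$-net $z_1,\dots,z_N$ of $\mathbb K$ with $N\le C$. Normalizing the functions $(r_0-\rho(\cdot,z_j))^+$ gives a $C$-Lipschitz partition of unity $\chi_1,\dots,\chi_N$. For $\xi\in\Xi=[-2C_0-1,2C_0+1]^N$, define, with $z=(x,a)$,
$$T_{\mathbf y,\xi}v(x)=\min_{a\in A_{\mathfrak d}(x)}\Big\{c(z)+\sum_j\chi_j(z)\big[H\xi_j+\alpha\widehat Q_{\mathbf y}v(z)-\alpha\widehat Q_{\mathbf y}v(z_j)\big]\Big\}.$$
Only indices with $\rho(z,z_j)<r_0$ contribute. Hence $T_{\mathbf y,\xi}$ is a contraction in the supremum norm, with modulus $4Lr_0=1/2$. Let $v_{\mathbf y,\xi}$ be its fixed point.

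We have $\|v_{\mathbf y,\xi}\|\le2\|T_{\mathbf y,\xi}0\|\le CH$. At the fixed point, the expression in braces is therefore $CH$-Lipschitz in $z$, and so $v_{\mathbf y,\xi}$ is $CH$-Lipschitz in $x$. Consequently $\mathbf y'\mapsto\widehat Q_{\mathbf y'}v_{\mathbf y,\xi}(z)$ is $CH$-Lipschitz for $\rho_n$. It follows that
$$\|v_{\mathbf y,\xi}-v_{\mathbf y',\xi'}\|\le2\|T_{\mathbf y,\xi}v_{\mathbf y,\xi}-T_{\mathbf y',\xi'}v_{\mathbf y,\xi}\|\le CH\big(\rho_n(\mathbf y,\mathbf y')+\rho(\xi,\xi')\big).$$
This proves (i).

For (ii), note that (5.1) makes $v$ continuous. Subtract its minimum and adjust $g$ accordingly. Then $0\le v\le C_0H$ and $|g|\le1+C_0H$. The vector with coordinates $\xi_j=(\alpha Q_nv(z_j)-g)/H$ lies in $\Xi$, and (5.1) becomes $T_{\mathbf Y,\xi}v=v$. $\square$

**Proposition 5.2.** *Fix $C_0$ and $\alpha\in[1/2,1]$. With high probability, $\Omega_0$ occurs and the following holds for every solution $(g,v)$ of (5.1) such that*
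$$\operatorname{sp}(v)\le C_0H\qquad\text{and}\qquad\bar g:=g+(1-\alpha)\max v\le1.$$
*Every $f\in\mathbb F$ attaining the minimum in (5.1) satisfies $J(x,f)\le\bar g+C\varepsilon$ for all $x\in X$.*

*Proof.* Apply Proposition 3.4 with $\Theta=\Xi\times\mathbb K$ to $Hq(\cdot|z)$ and to the functions $\phi^\pm_{v,z}$ with $v=v_{\mathbf y,\xi}$. Lemma 5.1(i) verifies its hypotheses. By (3.2) and Lemma 5.1(ii), with high probability $\Omega_0$ occurs and $\|Z_v\|\le\varepsilon$ for all the solutions under consideration.

Fix such a solution, a minimizer $f$ and a state $x$. Put $P=Q^f$, $u=\alpha v$ and $e=|Q^fu-Q_n^fu|$. Equation (5.1) gives
$$c_f+Pu-u\le\bar g+e.\tag{5.2}$$
In particular $Pu-u\le1+e$. By (3.3), $e\le C\varepsilon(1+M)^{3/4}$, with $M$ as in Proposition 2.2.

The measures $t^{-1}\sum_{k=1}^tP^k(\cdot|x)$ have $\mu$-densities bounded by $1+L$. Take a weak limit of these densities in $L^2(\mu)$, along a subsequence that realizes $J(x,f)$. It defines an invariant probability measure $\nu$ with $J(x,f)=\nu(c_f)$. Corollary 2.3 gives $\nu(e)\le C\varepsilon$. Integrating (5.2) with respect to $\nu$ finishes the proof. $\square$

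**Theorem 5.3.** *Suppose that Assumptions A–D hold, with $0<\varepsilon\le1$ and $\mathfrak d\le\varepsilon/H$. Under either sampling scheme, the following statements hold with high probability.*

(i) *For $\alpha=1-\varepsilon/H$, every $f$ attaining the minimum in the $\alpha$-discounted optimality equation of $\mathcal M_{n,\mathfrak d}$ satisfies $\sup_xJ(x,f)\le g^*+C\varepsilon$.*

(ii) *If Assumption E also holds, the ACOE of $\mathcal M_{n,\mathfrak d}$ has a solution, and every canonical policy $f$ satisfies $\sup_xJ(x,f)\le g^*+C\varepsilon$.*

*Proof.* (i) By (4.1) and the proof of Theorem 4.2, $\|(1-\alpha)V_\alpha-g^*\|\le C\varepsilon$ with high probability. Hence $\operatorname{sp}(V_\alpha)\le CH$. Apply Proposition 5.2 to $(0,V_\alpha)$, for which $\bar g\le\min\{1,g^*+C\varepsilon\}$.

(ii) Apply Proposition 3.4 with $\Theta=\mathbb K^2$ to $\phi=H\min\{q(\cdot|z),q(\cdot|z')\}$. Since $\mu(\phi)\ge1$, the inequality $\Delta_n(\phi)\le1/4$ implies $\mu_n(\phi)\ge1/2$. On $\Omega_0$, the kernel $Q_n$ then satisfies Assumption E with $3H$ in place of $H$. So its ACOE has a solution, and every solution has $\operatorname{sp}(v)\le3H$ and $g=J^*_{n,\mathfrak d}\le1$. Combine Proposition 5.2, for $\alpha=1$, with Theorem 4.2. $\square$

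**Remark 5.4.** By (3.1), accuracy $\varepsilon$ with probability at least $1-\delta$ is obtained from
$$CH^\theta\varepsilon^{-2}\log\frac{H}{\varepsilon\delta}\ \text{ i.i.d. points},\qquad\text{or}\qquad C\Big(H\varepsilon^{-2}\log\frac{H}{\varepsilon\delta}\Big)^\theta\ \text{ stratified points}.$$
The conclusion of Proposition 3.4 is automatic when $W_1(\mu,\mu_n)\le\varepsilon/(4C_0H)$. A regular grid of $C(H/\varepsilon)^s$ points in the cube therefore also suffices, which is the order given by the argument of [5].

## 6. Lower bounds

Let $s\ge1$ be an integer, $X=[0,1]^s$, $\mu$ Lebesgue measure, $A(x)=\{0,1\}$ and $\mathfrak d=0$. In this section the constants depend only on $s$.

Our models have a cheap region $X_0=\{x_1\le1/3\}$ and an expensive region $X_1=\{x_1\ge2/3\}$. Define
$$\sigma(x)=\min\{1,(3x_1-1)^+\},\qquad p_0(y)=18(1/3-y_1)^+,\qquad p_1(y)=18(y_1-2/3)^+.$$
Thus $p_i$ is a probability density carried by $X_i$, and $p_i\le6$.

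Let $\psi\ge0$ be a 1-Lipschitz function on $X$ that vanishes outside $U=[3/4,1]^s$. Let $\psi^\circ(y)=\psi(1-y_1,y_2,\dots,y_s)$ be its reflection, and put
$$q_0=p_0-\psi^\circ+\psi,\qquad q_1=\Big(1-\frac1H\Big)p_0+\frac{p_1}H,\qquad q_2=\Big(1-\frac1H\Big)p_1+\frac{p_0}H.$$
The model $\mathcal M_\psi$ is given by
$$q(y|x,a)=(1-\sigma(x))q_a(y)+\sigma(x)q_2(y),\qquad c(x,a)=\sigma(x).$$

We have $\psi\le1/4$, and $p_0\ge3/2$ on the reflection of $U$. Hence $q_0,q_1\ge p_0/2$, and $q(\cdot|z)\ge p_0/H$ for all $z$. So $\mathcal M_\psi$ satisfies Assumptions A–E with $L=20$ and $\kappa=m=1$, and also the hypotheses of [5].

Write $I=H\mu(\psi)$. From $X_0$, action 0 leads to $X_1$ with probability $I/H$, and action 1 does so with probability $1/H$. We call action 0 *wrong* if $I>1$, and action 1 *wrong* if $I<1$.

**Lemma 6.1.** *The optimal cost of $\mathcal M_\psi$ is $g^*=(I\wedge1)/(1+I\wedge1)$. If $I\le2$ and $f\in\mathbb F$ takes the wrong action on a measurable set $B\subseteq X_0$, then*
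$$J(x,f)-g^*\ge\tfrac1{12}|I-1|\,\mu(p_0\mathbf 1_B)\qquad\text{for all }x\in X.$$

*Proof.* With the stated $g^*$, put $h=0$ on $X_0$ and $h=H(1-g^*)$ on $X_1$. This solves the ACOE on $X_0\cup X_1$, and the equation defines $h$ elsewhere. On $X_0$ the wrong action has gap $G=|I-1|(1-g^*)\ge|I-1|/2$.

By the minorization, $Q^f$ has a unique invariant law $\nu$, and $J(x,f)-g^*=\nu(G_f)$. Balancing the flows between the two regions gives $\nu(X_1)\le2\nu(X_0)$, so $\nu(X_0)\ge1/3$. Since $q_0,q_1\ge p_0/2$, we obtain $\nu(B)\ge\mu(p_0\mathbf 1_B)/6$. $\square$

We first show that the exponent in Theorems 4.2 and 5.3(ii) is optimal for i.i.d. sampling.

**Theorem 6.2.** *There is $H_0=H_0(s)$ with the following property. For $H\ge H_0$, $0<\varepsilon\le1/200$ and $n\ge2$, there is a model $\mathcal M_\psi$ for which, under i.i.d. sampling, with probability at least*
$$C^{-1}\exp\{-Cn\varepsilon^2H^{-\theta}\},$$
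*the model $\mathcal M_{n,0}$ is well defined, its ACOE has a solution, and*
$$J^*_{n,0}(x)<g^*-\varepsilon,\qquad J(x,f)>g^*+\varepsilon$$
*for every $x$ and every canonical policy $f$. For fixed $H$ and $\varepsilon$, one model serves for all large $n$.*

*Proof.* Let $\eta\in[13\varepsilon,1/12]$, to be chosen below. Take the cone $\psi(y)=(r-\rho(y,y_*))^+$, where $y_*$ is the centre of $U$ and $r$ is such that $I=1+\eta$. Its support $B$ satisfies
$$\mu(B)=(2r)^s,\qquad Hr\mu(B)=(s+1)(1+\eta).$$
Thus $H^{-\theta}/C\le\mu(B)\le CH^{-\theta}$. Choose $H_0$ so that $r\le1/8$ and $\mu(B)\le1/144$. By Lemma 6.1, $g^*=1/2$.

Suppose that $\mu_n(p_0)$ and $\mu_n(p_1)$ are positive. Then $Q_n$ is well defined and dominates a positive multiple of $p_0\mu_n$, so its ACOE has a solution. Every solution is constant on $X_0$ and on $X_1$. The probabilities of leaving $X_0$ under actions 0 and 1, and of leaving $X_1$, are respectively
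$$b_0=\frac{\mu_n(\psi)}{\mu_n(q_0)},\qquad b_1=\frac{\mu_n(p_1)}{H\mu_n(q_1)},\qquad b_2=\frac{\mu_n(p_0)}{H\mu_n(q_2)}.$$
Suppose in addition that
$$b_0\le(1-7\eta)\min\{b_1,b_2\}.\tag{6.1}$$
Solving the two-state equation gives $J^*_{n,0}=b_0/(b_0+b_2)\le1/2-7\eta/4$, and shows that every canonical policy uses action 0 throughout $X_0$. By Lemma 6.1, such a policy loses at least $\eta/12>\varepsilon$. It remains to bound the probability of these conditions from below.

Let $\eta_0=\max\{13\varepsilon,\ C_1(H^\theta/n)^{1/2}\}$, with $C_1$ a large constant.

*Case $\eta_0\le1/12$.* Take $\eta=\eta_0$. Let $\mu'$ have density $1-12\eta$ on $B$, density $1+36\eta\mu(B)$ on $X\setminus(X_0\cup X_1)$, and density 1 elsewhere. Then $\mu'(p_0)$, $\mu'(p_1)$ and $\mu'(q_0)$ are within $\eta/2$ of 1, and $H\mu'(\psi)\le1-11\eta$.

Under $\mu'$, the variances of $p_0$, $p_1$, $q_0$ and $H\psi$ are at most $CH^\theta$. For $C_1$ large, Chebyshev's inequality shows that the event
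$$E=\big\{\mu_n(p_0),\mu_n(p_1),\mu_n(q_0)\in[1-\eta,1+\eta],\quad H\mu_n(\psi)\le1-10\eta\big\}$$
has probability at least $1/2$ when the sample is drawn from $\mu'$. On $E$ we have $Hb_0\le1-9\eta$ and $Hb_1,Hb_2\ge1-2\eta$, which imply (6.1).

Since $\mu((d\mu'/d\mu)^2)\le1+147\eta^2\mu(B)$, the Cauchy–Schwarz inequality gives
$$\mathbb P(E)\ge\tfrac14\exp\{-147n\eta^2\mu(B)\}\ge C^{-1}\exp\{-Cn\varepsilon^2H^{-\theta}\}.$$
For large $n$ we have $\eta=13\varepsilon$, so the model does not depend on $n$.

*Case $\eta_0>1/12$.* Now $n\le CH^\theta$, and we take $\eta=1/12$. With probability at least $\frac1{12}(1-\mu(B))^n\ge1/C$, we have $p_0(Y_1)>0$, $p_1(Y_2)>0$, and no sample point in $B$. Then $b_0=0$, and (6.1) holds. $\square$

We now allow any method. A *rule with $n$ nodes* knows $\mu$, $c$ and $H$. It selects $y_1,\dots,y_n\in X$ one after another, possibly adaptively and at random. After selecting $y_k$ it learns the whole function $q(y_k|\cdot)$ on $\mathbb K$. It then returns a number or a policy in $\mathbb F$.

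The rule *succeeds* if the number is within $\varepsilon$ of $g^*$, or if the policy has average cost at most $g^*+\varepsilon$. All the approximations of Sections 4 and 5 are rules of this kind.

**Theorem 6.3.** *There are $H_0$ and $\varepsilon_0>0$, depending only on $s$, such that the following hold for $H\ge H_0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge1$.*

(i) *If a deterministic rule with $n$ nodes succeeds on every $\mathcal M_\psi$, then $n\ge C^{-1}(H/\varepsilon)^s$.*

(ii) *If $\varepsilon\ge H^{-s/2}$ and a randomized rule with $n$ nodes succeeds on every $\mathcal M_\psi$ with probability at least $3/4$, then $n\ge C^{-1}(H/\varepsilon^2)^\theta$.*

*Proof.* Put $\eta=C_2\varepsilon$, with $C_2\ge25$ to be fixed, and let $\varepsilon_0=1/(4C_2)$. If $|I-1|\ge\eta$ and $I\le2$, a successful output determines the sign of $I-1$. For a number, this is because $g^*=1/2$ in one case and $g^*\le1/2-\eta/4$ in the other. For a policy, Lemma 6.1 shows that the wrong action is used on a set of $p_0\mu$-measure less than $1/2$.

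For an integer $k\ge1$, divide $U$ into $k^s$ equal subcubes. On each, place the cone of radius $1/(8k)$ about its centre. Each cone has integral $\iota_k=\iota_1k^{-s-1}$, and any sum of distinct cones is 1-Lipschitz. Choose $H_0$ so that $H\iota_1\ge2$. A node reveals at most one value of $\psi$ in $U$, namely the value at the node or at its reflection.

(i) Let $\psi_0$ be the multiple of the cone for $k=1$ that has $I=1-\eta$. It is $\frac12$-Lipschitz. Run the rule on $\mathcal M_{\psi_0}$, and take $k=\lceil(2n)^{1/s}\rceil$. At least half of the subcubes contain neither a node nor a reflected node in their interior. Let $\psi_1$ be half the sum of their cones, so that $\mu(\psi_1)\ge\iota_1/(4k)$.

The rule gives the same output for all the functions $\psi_0+t\psi_1$, $0\le t\le1$. None of them can therefore have $I=1+\eta$. Hence $H\iota_1/(4k)<2\eta$, which proves (i).

(ii) Let $k$ be the least integer with $H\iota_k\le\eta^2/40$. Put $N=k^s$ and $p=1/(NH\iota_k)$. Then $k\ge2$ and, with constants that do not depend on $C_2$,
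$$H\iota_k\ge\eta^2/C,\qquad N\ge C^{-1}(H/\eta^2)^\theta,\qquad p\le C(\eta^2H^s)^{-1/(s+1)}.$$
Since $\varepsilon^2H^s\ge1$, we can fix $C_2$ so that $p\le1/4$.

Define two priors on $\psi$ by including each of the $N$ cones independently with probability $(1\pm2\eta)p$. Under these priors, $I$ has mean $1\pm2\eta$ and variance at most $2H\iota_k\le\eta^2/20$. So $I$ is within $\eta$ of its mean with probability at least $19/20$. The rule therefore identifies each prior with probability at least $0.7$.

Suppose that we also tell the rule whether the cone of each queried subcube is present. Each node then reveals at most one new Bernoulli variable. The relative entropy between its two possible laws is at most $C\eta^2p\le C/N$. By the chain rule and Pinsker's inequality, the two laws of the observations, including the rule's own randomness, are at total variation distance at most $\sqrt{Cn/N}$. This distance must be at least $0.4$, so $n\ge N/C$. $\square$

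**Remark 6.4.** Theorem 6.3(i) applies to each fixed realization of the sample. Hence the order $(H/\varepsilon)^s$ cannot be improved by any argument that, like the Wasserstein estimate, controls all models at once on the same sample. The gain in Theorems 4.2 and 5.3 is possible because the model is fixed before the sample is drawn.

## References

[1] A. Agarwal, S. Kakade, and L.F. Yang, *Model-based reinforcement learning with a generative model is minimax optimal*, Proc. Conference on Learning Theory, 2020.

[2] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. 2 (2002), pp. 499–526.

[3] S. Chatterjee, *Stein's method for concentration inequalities*, Probab. Theory Related Fields 138 (2007), pp. 305–321.

[4] C.-S. Chow and J.N. Tsitsiklis, *The complexity of dynamic programming*, J. Complexity 5 (1989), pp. 466–488.

[5] F. Dufour and T. Prieto-Rumeau, *Approximation of average cost Markov decision processes using empirical distributions and concentration inequalities*, Stochastics (2014), DOI 10.1080/17442508.2014.939979.

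[6] V. Feldman and J. Vondrák, *Generalization bounds for uniformly stable algorithms*, Advances in Neural Information Processing Systems 31, 2018.

[7] O. Hernández-Lerma, *Adaptive Markov Control Processes*, Springer, New York, 1989.

[8] O. Hernández-Lerma and J.-B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York, 1996.

[9] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics, Vol. 1349, Springer, Berlin, 1988.

[10] J. Rust, *Using randomization to break the curse of dimensionality*, Econometrica 65 (1997), pp. 487–516.

[11] N. Saldi, S. Yüksel, and T. Linder, *Asymptotic optimality of finite approximations to Markov decision processes with Borel spaces*, arXiv:1503.02244.

[12] J. Wang, M. Wang, and L.F. Yang, *Near sample-optimal reduction-based policy learning for average reward MDP*, arXiv:2212.00603.

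[13] Y. Zhou, Y. Song, and S. Yüksel, *Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs*, arXiv:2410.14116.

[14] M. Zurek and Y. Chen, *Span-based optimal sample complexity for weakly communicating and general average reward MDPs*, arXiv:2403.11477.

[15] M. Zurek and Y. Chen, *Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL*, arXiv:2611.19566.
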